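# THE SPECTRAL SHORTCUT WITHOUT SOLVING THE FLOW: HOW ONE SPEED BOUND GIVES SUPPRESSION AND REVERSAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a simpler proof of the main theorem of *The Spectral Shortcut* (Anonymous, 2027). The theorem concerns a logistic model in which a wide contextual readout suppresses the learning of a spectral coefficient. The original proof solves the gradient flow in hyperbolic functions and expands an implicit fitting equation. It then compares joint and frozen training through a transformed margin and two convexity estimates. None of these steps is needed. Until the model fits, the ratio of the margin's speed to the spectral coefficient's speed stays in an interval whose length is independent of the width. Integrating this bound gives the suppression estimate and its limit together. Evaluating it at two values of the joint–frozen gap gives the comparison. Every clause of the theorem is recovered with its original hypotheses and constants. The argument also covers nonlinear contextual features such as $\tanh$.

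## 1 INTRODUCTION

Infrared imaging records a spectrum at every pixel of a tissue section, so a classifier can draw on both a pixel's own spectrum and those of its neighbours (Berisha et al., 2019). If the neighbours can be exploited faster, training may end before the pixel's own signal has been learned. Anonymous (2027) makes this precise in a logistic model with $M$ copies of a contextual readout. At a prescribed training margin the spectral coefficient has moved by order $1/M$, and the classifier can be wrong on every example once the context is reversed.

We ask how much of the dynamics one has to know to prove this. The only earlier proof we know of, in Appendix A of that paper, computes the whole trajectory. It is enough to bound a single ratio of speeds (Section 3; complete proof in Appendix A).

**Contributions.**

- **Suppression without a solution formula.** One integration places the spectral update between two explicit fractions. This gives positivity, the upper bound and the large-width limit at once.
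- **The frozen comparison from two signs.** The gap between the joint and frozen margins increases when it equals zero and decreases when it equals the claimed bound. It therefore stays between the two.
- **A proof that survives nonlinearity.** The same argument applies when the contextual feature passes through a smooth odd activation with slope in $(0,1]$ (Corollary A.1).

**Related work.** The model and Theorem 1 are due to Anonymous (2027), and so are the ingredients of the speed bound, which appear there as consequences of the explicit solution. Our increment is to obtain the bound first and deduce the theorem directly from it. Suppression of one predictive feature by another is gradient starvation (Tachet des Combes et al., 2018; Pezeshki et al., 2021). The former paper already bounds a starved feature at a prescribed confidence, starting from the two features' evolution equations. The conserved quantity we use is the usual layer balance (Saxe et al., 2014; Du et al., 2018). Xu & Ziyin (2025) solve a related linear network exactly under squared loss. Chizat et al. (2019) compare general models with their linearizations, either over a fixed horizon or uniformly in time for strongly convex losses. Our comparison uses the classical method of upper and lower solutions (Walter, 1998, §9). No result from these works is assumed below.

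## 2 MODEL, COMPARATORS, AND THE REVERSAL TEST

**Serial model.** The label $Y$ is uniform on $\{-1,1\}$. An input has a spectral site $x_1=(S,0)$ and a contextual site $x_2=(0,C)$. The encoder $W=(a,v)$ maps them to $z_1=aS$ and $z_2=vC$. The logit is
$$F=z_1+bz_2,\qquad b=\sum_{j=1}^M\beta_j .$$
During training $S=C=Y$, so both examples have margin $YF=q_J:=a+bv$. The parameters $(W,\beta)$ follow plain Euclidean gradient flow, at unit rate, on $\mathcal L=\mathbb E\log(1+e^{-YF})$.

**Matched fit.** For a target margin $m>0$, training stops at $T_m=\inf\{t\ge0:q_J(t)\ge m\}$.

**Two comparators.** The *frozen* model has the same initialization but trains only $\beta$. Its margin is $q_F$. The *spectral-only* model is $F=aS$, trained until its own margin is at least $m$.

**Test condition.** The reversal error $\mathrm{Err}_{\mathrm{rev}}$ is the stopped model's classification error on $S=Y$, $C=-Y$.

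## 3 MAIN RESULT: SELECTIVE SPECTRAL LEARNING FROM A SPEED BOUND

**Theorem 1** (Anonymous, 2027, Theorem 1). *Let $M\ge1$ be an integer and let $m>0$. Initialize the model at $a_0\in\mathbb R$, $v_0\ne0$ and $\sum_j\beta_{j0}=0$, so that $T_m=0$ when $a_0\ge m$.*

**(a) Suppression.** *Suppose $a_0<m$, and write $\Delta=m-a_0$ and $u_M=a(T_m)-a_0$. Then $T_m$ is finite,*
$$0<\frac{u_M}{\Delta}\le\frac1{1+Mv_0^2},\qquad\text{and}\qquad \lim_{M\to\infty}Mu_M=\frac{\Delta}{v_0^2},$$
*whereas the spectral-only model needs the update $\Delta$. Throughout $[0,T_m]$,*
$$0\le q_J-q_F\le\frac{C_0}{p_0Mv_0^2},\qquad\text{where}\quad C_0=1+\frac{2\Delta^2}{v_0^2},\quad p_0=\frac1{1+e^{-a_0}}.$$

**(b) Reversal.** *The stopped model's margin under reversal equals $2a(T_m)-m$ if $a_0<m$, and $a_0$ otherwise. Its error is zero if $a_0\ge m/2$. For error one it is sufficient, but not necessary, that $a_0<m/2$ and $Mv_0^2>m/(m-2a_0)$. The spectral-only model has error zero whatever $a_0$ is. If $(a_0,v_0)\sim\mathcal N(0,\sigma^2I_2)$ with $\sigma>0$, and the initial readouts still sum to zero, then*
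$$\lim_{M\to\infty}\mathbb E_{W_0}\mathrm{Err}_{\mathrm{rev}}=\Phi\big(m/(2\sigma)\big),$$
*with $\Phi$ the standard normal distribution function.*

**(c) Normalization.** *Suppose instead that $b=M^{-1/2}\sum_j\gamma_j$, where the $\gamma_j$ are trained at unit rate from $\sum_j\gamma_{j0}=0$. Then for every $M$, the triple $(a,v,b)$ follows the $M=1$ trajectory from the same $(a_0,v_0)$.*

*Proof sketch.* Put $k=Mv_0^2$. Layer balance gives
$$k+1\ \le\ \dot q_J/\dot a\ \le\ k+C_0\qquad\text{on }[0,T_m].$$
The margin rises by $\Delta$, so $a$ rises by between $\Delta/(k+C_0)$ and $\Delta/(k+1)$. This settles the update and the reversal claims. The corresponding frozen ratio $\dot q_F/\dot a$ equals $k$ when $q_F=q_J$. It exceeds $k+C_0$ when $q_F$ trails by $C_0/(p_0k)$. Hence $q_F$ can neither overtake $q_J$ nor fall further behind than that. Part (c) is the chain rule.

**What the proof removes, and what it keeps.** The analytic work in the theorem lies in part (a), and Table 1 compares the two proofs there. Parts (b) and (c) were already short, and we deduce them in essentially the original way.

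Table 1: The steps needed for part (a).

| Claim | Anonymous (2027), Appendix A | This paper |
|---|---|---|
| Control of the flow | Change of time; solution in $\cosh$ and $\sinh$; balance | Balance alone |
| Update bound | Root of a transcendental fitting equation; $\sinh x\ge x$ | Integrate the speed bound |
| Limit of $Mu_M$ | Show $\sqrt M u_M\to0$; expand with remainder | The same integral |
| Frozen comparison | Transform both margins by $q\mapsto q-a_0+e^q-e^{a_0}$; integrate; invert by convexity; bound the frozen growth by a second convexity estimate; eliminate $t$ | The sign of one derivative at two values of the gap |

## 4 LIMITATIONS AND CONCLUSION

**Conclusion.** Theorem 1 does not depend on the model being solvable. Its quantitative content follows from the fact that the margin moves $Mv_0^2+O(1)$ times as fast as the spectral coefficient.

**Limitations.** The explicit solution gives information beyond the theorem, including the exact fitting equation and strict monotonicity of $u_M$ in $M$. We do not reprove those facts, or the original paper's corollaries on nonzero initial readouts. The setting remains gradient flow with noiseless cues and a fixed spectral skip, and we make no claim about that paper's experiments.

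## AI USE STATEMENT

The proofs and text were produced by an AI system.

## REPRODUCIBILITY STATEMENT

Appendix A contains complete proofs. No claim rests on numerical computation.

## A PROOF OF THEOREM 1

Throughout, $k=Mv_0^2>0$ and $\varrho(x)=(1+e^x)^{-1}$.

*Proof of Theorem 1.* **Reduction.** The loss is $\log(1+e^{-q_J})$, so the flow is
$$\dot a=\varrho(q_J)\in(0,1),\qquad \dot v=b\,\dot a,\qquad \dot\beta_j=v\,\dot a,\qquad\text{hence}\quad\dot b=Mv\,\dot a .$$
The vector field is smooth and grows at most linearly, so there is a unique solution for all time. The quantity $Mv^2-b^2$ has derivative zero and initial value $k$. Therefore
$$v^2\ge v_0^2,\qquad \frac{d}{dt}(bv)=(Mv^2+b^2)\,\dot a=(k+2b^2)\,\dot a>0. \tag{1}$$

Let $a_0<m$. While $q_J\le m$ we have $\dot q_J\ge\dot a\ge\varrho(m)>0$, so $T_m<\infty$ and $q_J(T_m)=m$. On $[0,T_m]$ we have $0\le bv=q_J-a\le\Delta$, and thus $b^2\le\Delta^2/v_0^2$. Substituting in (1) gives the speed bound
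$$k+1\ \le\ \frac{\dot q_J}{\dot a}\ \le\ k+C_0\qquad\text{on }[0,T_m]. \tag{2}$$

**(a) Suppression.** Multiplying (2) by $\dot a$ and integrating over $[0,T_m]$ gives
$$\frac{\Delta}{Mv_0^2+C_0}\ \le\ u_M\ \le\ \frac{\Delta}{Mv_0^2+1}. \tag{3}$$
Since $C_0$ does not depend on $M$, this proves positivity, the upper bound and the limit. The spectral-only model has margin $a$ and $\dot a=\varrho(a)\ge\varrho(m)$ until it stops. It therefore stops at $a=m$, after an update of $\Delta$.

The frozen margin satisfies $\dot q_F=k\varrho(q_F)$ and $q_F(0)=a_0$, so $q_F\ge a_0$. In terms of the gap $g=q_J-q_F$,
$$\frac{\dot q_F}{\dot a}=k\,\frac{1+e^{q_J}}{1+e^{q_F}}=k+k\,\frac{e^g-1}{1+e^{-q_F}}. \tag{4}$$
Put $\delta=C_0/(p_0k)$ and compare (4) with (2) on $[0,T_m]$.

- When $g=0$, (4) equals $k<k+1$, so $\dot g>0$.
- When $g=\delta$, (4) exceeds $k+kp_0\delta=k+C_0$, so $\dot g<0$.

The gap starts at $0$, and its derivative points strictly inward at both ends of $[0,\delta]$. It therefore stays in $[0,\delta]$ up to time $T_m$, which is the claimed comparison.

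**(b) Reversal.** Both reversed examples have margin $r=a-bv$, evaluated at $T_m$. The error is zero if $r>0$ and one if $r<0$. If $a_0\ge m$, then $r=a_0>0$. Otherwise $a+bv=m$, so
$$r=2a(T_m)-m=2u_M-(m-2a_0).$$
This is positive when $a_0\ge m/2$. The upper bound in (3) gives
$$(k+1)\,r\le m-k(m-2a_0),$$
so the error is one when $k(m-2a_0)>m$, which is the stated condition.

That condition is not necessary. By (1), $b\neq0$ for $t>0$, so the upper bound in (3) is strict. The error is thus also one when $k(m-2a_0)=m$.

The spectral-only model ignores $C$ and stops with margin $\max(a_0,m)>0$, so its error is zero.

Under Gaussian initialization $v_0\ne0$ almost surely. The error is measurable in $W_0$, by continuous dependence on initial data and $\dot q_J>0$. The cases above give
$$\Pr\{Mv_0^2(m-2a_0)>m\}\ \le\ \mathbb E_{W_0}\mathrm{Err}_{\mathrm{rev}}\ \le\ \Pr\{a_0<m/2\}=\Phi\big(m/(2\sigma)\big).$$
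As $M\to\infty$, the events on the left increase to $\{a_0<m/2,\ v_0\ne0\}$. This proves the limit.

**(c) Normalization.** Now $\dot\gamma_j=M^{-1/2}v\,\dot a$, so $\dot b=v\,\dot a$ with $b(0)=0$. The equations for $a$ and $v$ are unchanged. This is the initial value problem for $M=1$. ∎

**Remark A.1** (Two refinements). The lower bound in (3) gives a rate for the limit:
$$0\le\frac{\Delta}{v_0^2}-Mu_M\le\frac{\Delta}{v_0^2}\cdot\frac{C_0}{Mv_0^2+C_0}.$$
Also, the second sign check holds for every $\delta$ with $kp_0(e^\delta-1)>C_0$. Hence $q_J-q_F\le\log\big(1+C_0/(p_0Mv_0^2)\big)$ on $[0,T_m]$, which is smaller than the bound in the theorem.

The following extension is not needed for Theorem 1. It illustrates that the proof does not rely on the hyperbolic solution.

**Corollary A.1** (A nonlinear contextual feature). *Let $\phi$ be an odd $C^2$ function with $0<\phi'\le1$, for example $\tanh$. Replace $z_2$ by $\phi(vC)$, so that $q_J=a+b\phi(v)$. Then Theorem 1 holds with $v_0^2$ replaced by $\phi(v_0)^2$ throughout.*

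*Proof.* Put $w=\phi(v)$, $s=\phi'(v)^2\in(0,1]$ and $k=Mw_0^2$. Here $k>0$ because $\phi$ vanishes only at zero. The vector field is $C^1$ with at most linear growth, and
$$\dot a=\varrho(q_J),\qquad\dot w=sb\,\dot a,\qquad\dot b=Mw\,\dot a .$$
Thus $\frac{d}{dt}(bw)=(Mw^2+sb^2)\dot a\ge0$, and so $bw\ge0$. Consequently
$$0\le\frac{d}{dt}(Mw^2)=2Ms\,bw\,\dot a\le 2M\,bw\,\dot a=\frac{d}{dt}(b^2).$$
Integrating gives $k\le Mw^2\le k+b^2$. In place of (1) we obtain
$$w^2\ge w_0^2,\qquad k\,\dot a\le\frac{d}{dt}(bw)\le(k+2b^2)\,\dot a,$$
and the lower bound on the derivative is strict when $b\ne0$. These are the only consequences of (1) used above. The frozen equation is still $\dot q_F=k\varrho(q_F)$, and the reversed margin is $a-bw$ because $\phi$ is odd. The rest of the proof applies with $w$ in place of $v$. ∎

**Provenance.** The identity $\dot q_J/\dot a=1+Mv_0^2+2b^2$ and the estimate $b^2\le\Delta^2/v_0^2$ both occur in Anonymous (2027), after the flow has been solved. In that paper's proof of the theorem, the estimate serves only to control the transformed margins. Layer balance and barrier arguments are standard. What is added here is the derivation of (2) without the solution, the two-sided estimate (3) as the route to the limit, the two sign checks on (4), and Corollary A.1.
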